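# THE COST OF INSPECTIONS IN THE OPTIMAL STOPPING OF A DIFFUSION WITH A SMOOTH FREE BOUNDARY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniformly elliptic diffusion in $\mathbb R^d$ with smooth bounded coefficients is to be stopped optimally. It is seen only at inspections, which are scheduled adaptively and cost $c$ each. We assume that the free boundary under continuous observation is compact, smooth and nondegenerate, with one further condition if the continuation region is unbounded. We find three terms of the loss as $c\downarrow0$. The first is $c\ln^2(1/c)$ times the probability of reaching the stopping set. We deduce the asymptotics of the loss, including its constant factor, when the mean number of inspections is prescribed. We also find a timing law that all nearly optimal strategies obey.

**1.** Suppose that a diffusion $x_t$ in $\mathbb R^d$, with killing time $\zeta$, pays $g(x)$ when stopped at $x$, and that a unit of time costs $\beta\ge0$. The function $g$ is bounded, continuous and nonnegative. All functions of $x_t$ are taken to be zero for $t\ge\zeta$. For an observer who sees the whole path, the value is

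$$s(x)=\sup_\tau \mathbf M_x\,[\,g(x_\tau)-\beta(\tau\wedge\zeta)\,],$$

where $\mathbf M_x$ denotes expectation and $\tau$ runs over the finite Markov times.

For $\beta=0$, Dynkin (¹) identified $s$ with the least excessive majorant of $g$. He showed that the hitting time $\tau_\varepsilon$ of $\Gamma_\varepsilon=\{s-g\le\varepsilon\}$ is $\varepsilon$-optimal, and he constructed $s$ by looking at the process at intervals $2^{-m}$, $m\to\infty$. His cost of observations is an additive functional, so in continuous time it takes no account of the number of looks. We ask how much is lost when each look has a price, and when one should then look.

A *strategy* consists of inspection times $0=t_0<t_1<\dots<t_\nu<\infty$, with $\nu$ almost surely finite. At time $t_j$ the observer knows $x_{t_0},\dots,x_{t_j}$, may randomize, and either stops or chooses $t_{j+1}$. Let $N$ be the number of $j\in\{1,\dots,\nu\}$ with $t_j<\zeta$. The value of the strategy is

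$$V_c=\mathbf M_x\,[\,g(x_{t_\nu})-\beta(t_\nu\wedge\zeta)-cN\,].$$

Denote by $s_c(x)$ the supremum of $V_c$,\* and by $s^{(n)}(x)$ the supremum of $V_0$ subject to $\mathbf M_xN\le n$.

\* Allowing a stop between inspections, or charging for the inspection that discovers the killing, changes $s_c$ by at most $c$. Neither change affects Theorem 1.

**2.** The generator of the process is

$$L=A-\alpha,\qquad A=\tfrac12\sum a_{ij}\partial_i\partial_j+\sum b_i\partial_i .$$

Here $\alpha\ge0$ is a constant killing (or discount) rate, the coefficients are bounded together with all their derivatives, and $(a_{ij})$ is uniformly positive definite. Distances and gradients refer to the Riemannian metric $(a_{ij})^{-1}$. We write $P_t$ for the semigroup and $p(t,x,y)$ for its density. Put

$$k=s-g,\qquad D=\{k>0\},\qquad \delta(x)=\operatorname{dist}(x,\Gamma_0),\qquad h(x)=\mathbf P_x\{\tau_0<\zeta\}.$$

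The following conditions are assumed throughout.

**(A)** The function $s$ is continuous, and $\partial D$ is a nonempty compact $C^\infty$ hypersurface with $D$ on one side only.

**(B)** Near $\partial D$, the function $g$ is $C^\infty$ and $\kappa=\beta-Lg>0$.

**(C)** Either $D$ is bounded, or $\alpha>0$ and $\liminf k/h>0$ as $x\to\infty$ in $D$.

By the general theory (¹, ²), the distribution $\mu=\beta-Ls$ is a nonnegative measure vanishing in $D$. The loss from waiting blindly for a time $t$ is

$$\ell_t(x)=s(x)-P_ts(x)+\beta\int_0^te^{-\alpha\theta}d\theta=\int_0^t\!\!\int p(\theta,x,y)\,\mu(dy)\,d\theta. \tag{1}$$

It is nonnegative and increasing in $t$, and $\ell_1$ is bounded.

**3.** We shall need five preliminary facts. Write $\rho=\min(\delta,1)$. Let $\sigma(a)$ be the first time the path is at distance $a$ from its starting point, with $\sigma(a)=\infty$ if it is killed earlier. The letter $C$ denotes various positive constants, always independent of $c$.

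a) *For $t\le1$,*

$$\mathbf P_x\{\sigma(a)\le t\}\le Ce^{-a^2/(Ct)},\qquad p(t,x,y)\ge C^{-1}e^{-C\operatorname{dist}^2(x,y)/t}. \tag{2}$$

*Moreover, $2t\ln p(t,x,y)\to-\operatorname{dist}^2(x,y)$ locally uniformly as $t\downarrow0$.*

These are the exponential martingale inequality, Aronson's lower bound (³), and Varadhan's formula (⁴). If $\alpha>0$, then $\sup_x\mathbf P_x\{\sigma(a)<\infty\}<1$ for large $a$. The strong Markov property then gives $h\le Ce^{-\delta/C}$.

b) *Near $\partial D$, the function $k/\delta^2$ is smooth up to the boundary, where it equals $\kappa$, and $\mu=\kappa\mathbf 1_{\Gamma_0}dx$.*

Indeed, near $\partial D$ we have $Lk=\kappa$ in $D$ and $k=0$ outside $D$, so $k$ is smooth up to $\partial D$. Its inward normal derivative is nonnegative because $k\ge0$. It is nonpositive because $Lk\le\kappa$ as a distribution. Both assertions follow, since $A(\delta^2)=1$ on $\partial D$.

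c) *Put $Gf(x)=\mathbf M_x\int_0^{\tau_0}f(x_t)\,dt$. Then $G1\le C\rho$, and for small $a$*

$$G\mathbf 1_{\{a\le\delta\le2a\}}\le Ca\min(a,\delta). \tag{3}$$

The first bound holds because $G1$ is bounded, is smooth up to $\partial D$, and vanishes there. For the second, let $C_0$ bound $|A\delta|$ near $\partial D$. Solve $\frac12\psi''+C_0\psi'=-\mathbf 1_{[a,2a]}$ with $\psi(0)=0$ and $\psi'=0$ on $[2a,\infty)$. Then $0\le\psi'\le Ca$ and $L\psi(\delta)\le-\mathbf 1_{\{a\le\delta\le 2a\}}$, which gives (3).

Summing over dyadic $a$, we see also that $G(\rho^{-3/2})$ is bounded and tends to zero at $\partial D$.

d) *For $x\in D$ the following limit exists and is finite:*

$$U(x)=\lim_{\varepsilon\downarrow0}\Big[\mathbf M_x\int_0^{\tau_\varepsilon}\frac{dt}{\delta^2(x_t)}-h(x)\ln\frac1\varepsilon\Big]. \tag{4}$$

Fix a smooth function $v$ on $D$ that equals $\ln k$ near $\partial D$ and is constant outside a bounded set. Then $v=2\ln\rho+O(1)$. From b), together with $Lh=0$ and $h=1+O(\rho)$, we get

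$$q:=\delta^{-2}+L(hv)=O(\rho^{-1}),\qquad \tfrac12h|\nabla v|^2=2\delta^{-2}+O(\rho^{-1}). \tag{5}$$

We show that the limit is $U=hv+Gq$. For this function and $\varepsilon<k(x)$, Dynkin's formula gives

$$U(x)-h(x)\ln\varepsilon=\mathbf M_x\int_0^{\tau_\varepsilon}\delta^{-2}(x_t)\,dt+\mathbf M_x(U-h\ln\varepsilon)(x_{\tau_\varepsilon}).$$

On the part of $\{k=\varepsilon\}$ near $\partial D$ we have $U-h\ln\varepsilon=Gq$, which tends to zero uniformly. Any other part recedes to infinity, so by (C) it is reached with probability tending to zero. On that part $U$ is bounded and $h\le C\varepsilon$. This proves (4).

e) *For a bounded measurable function $w$, put*

$$S_w(x,t)=\ell_t(x)+ce^{-\alpha t}+P_tw(x)-w(x).$$

*If $\nu$ is bounded, or if $S_w$ has one sign along the strategy, then*

$$s(x)-V_c=w(x)+\mathbf M_x\Big[\sum_{j<\nu}S_w(x_{t_j},t_{j+1}-t_j)+(k-w)(x_{t_\nu})\Big]. \tag{6}$$

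For bounded $\nu$, apply the Markov property at each $t_j$ and use (1); the sum telescopes. In the other case, truncate $\nu$ and use monotone and bounded convergence.

**4.** Put $\Lambda=\ln(1/c)$ and $\gamma=\frac{15}2-\ln(16\pi)$.

**Theorem 1.** *Under the assumptions of § 2, as $c\downarrow0$,*

$$s(x)-s_c(x)=c\,\big[\,h(x)(\Lambda^2-3\Lambda\ln\Lambda+\gamma\Lambda)+2U(x)\Lambda+o(\Lambda)\,\big]$$

*uniformly on compact subsets of $D$.*

**Theorem 2.** *Under the same assumptions, fix $x\in D$ and write $h=h(x)$, $U=U(x)$. As $n\to\infty$,*

$$s(x)-s^{(n)}(x)\sim\frac{e^{11/4}}{2\sqrt\pi}\;h\,e^{U/h}\Big(\frac nh\Big)^{-1/4}e^{-\sqrt{n/h}}.$$

To describe the strategies, put

$$Z(u)=u-\tfrac32\ln u-\ln(4\sqrt\pi).$$

Suppose that the state $y$ has been seen and the next inspection comes after a delay $t$. Call that inspection *$\varepsilon$-regular* if $k(y)>c$ and

$$\Big|\frac{\delta^2(y)}{2t}-Z\Big(\ln\frac{k(y)}c\Big)\Big|<\varepsilon .$$

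**Theorem 3.** *Under the same assumptions, fix $x\in D$ and $0<\varepsilon<1$. For any family of strategies with $V_c\ge s_c(x)-o(c\Lambda)$, we have $\mathbf M_xN\sim h(x)\Lambda^2$. The mean number of these $N$ inspections that are not $\varepsilon$-regular is $o(\Lambda^2)$.*

Thus the dimension, the coefficients and the gain enter the first two terms of the loss only through the probability $h$. The third term also involves the renormalized occupation time (4).

To prove the theorems we guess the rate at which loss accrues at each point, take its potential, and insert small perturbations of this potential in (6).

**5.** We begin with the loss from a single wait.

**Lemma 1.** *Let $x\in D$ and $t=\delta^2(x)/(2z)$. As $\delta(x)\to0$ and $z\to\infty$ in any manner,*

$$\ell_t(x)=(1+o(1))\,\frac{k(x)\,e^{-z}}{4\sqrt\pi\,z^{5/2}}. \tag{7}$$

*As $z\to\infty$, uniformly on compact subsets of $D$,*

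$$\ln\ell_t(x)=-(1+o(1))z. \tag{8}$$

*Proof.* Write $\delta=\delta(x)$ and $\sigma=\sigma(\sqrt\delta)$. For small $\delta$, by 3, b),

$$\ell_t(x)=\mathbf M_x\int_0^{t\wedge\sigma}(\kappa\mathbf 1_{\Gamma_0})(x_\theta)\,d\theta+\mathbf M_x[\ell_{t-\sigma}(x_\sigma);\ \sigma\le t].$$

By (2), $\mathbf P_x\{\sigma\le t\}\le Ce^{-z/(C\delta)}$. This is negligible beside $\delta^2e^{-z}z^{-5/2}$.

Before $\sigma$ we have $\kappa(x_\theta)=(1+o(1))k(x)/\delta^2$. The signed distance from $x_\theta$ to $\partial D$ is then $\delta+B_\theta+O(\theta)$, where $B$ is a standard Wiener process, which we continue beyond $\sigma$. Killing contributes a factor $1+o(1)$. With $y=\delta^2/(2\theta)\ge z$ we have, uniformly,

$$\mathbf P\{B_\theta\le-\delta\pm C\theta\}=(1+o(1))\frac{e^{-y}}{2\sqrt{\pi y}},$$

because $(\delta\mp C\theta)^2/(2\theta)=y+O(\delta)$. Integrating with $|d\theta|=\delta^2dy/(2y^2)$ gives (7).

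For (8) we use Varadhan's formula in (1). The measure $\mu$ is locally finite and lies at distance at least $\delta$ from $x$. Its part beyond a large fixed distance $a$ contributes at most $\mathbf P_x\{\sigma(a)\le t\}\sup\ell_1$. This gives the upper bound.

By (B), the balls of radius $\varepsilon$ centred on $\partial D$ have $\mu$-mass bounded below. Integrate over such a ball about a boundary point nearest to $x$, and over $(1-\varepsilon)t\le\theta\le t$. Letting $z\to\infty$ and then $\varepsilon\downarrow0$ gives the lower bound. ∎

**6.** We now construct the comparison functions. Fix $0<\eta<1/10$ and $R\ge\eta^{-1/2}$, with $R>2\sup\delta$ if $D$ is bounded. In $D$ put

$$u=\Lambda+v,\qquad r=\min(\delta,R).$$

Near $\partial D$ we then have $k=ce^u$. On the set $\{u>10\}$ put $m=Z(u)+\frac14$ and

$$f=\frac{2m}{\delta^2},\qquad f^+=\frac{2(m+\eta+\eta\rho u)}{r^2},\qquad f^-=\frac{2(m-\eta-\eta\rho u)}{\delta^2}\,\mathbf 1_{\{\delta\le R/2\}}.$$

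Elsewhere let $f=f^\pm=0$. All three functions are nonnegative. Put $\Phi^\pm=Gf^\pm$, which vanishes outside $D$, and

$$H=h\,(\Lambda^2-3\Lambda\ln\Lambda+\gamma\Lambda)+2U\Lambda .$$

**Lemma 2.** *Throughout $D$ we have $0\le\Phi^\pm\le C(1+u_+)^2$. On compact subsets of $D$,*

$$|\Phi^\pm-H|\le C\eta\Lambda+O(\ln\Lambda),$$

*with $C$ independent of $\eta$.*

*Proof.* On the layer $\{a\le\delta\le2a\}$, with $a$ small and dyadic, $u=\Lambda+2\ln a+O(1)$. By (3), this layer contributes at most

$$C(\Lambda+2\ln a+C)_+\min(1,\delta(x)/a)$$

to $\Phi^\pm(x)$. The sum over $a$ is at most $C(1+u_+(x))^2$. The rest of $D$ contributes at most $C\Lambda\rho\le C(1+u_+)$. This proves the first assertion. The same summation gives

$$G(\rho^{-2}\mathbf 1_{\{u>0\}})\le C\Lambda,\qquad G\big(\rho^{-2}(1+u)^{-1}\mathbf 1_{\{u>0\}}\big)\le C\ln\Lambda. \tag{9}$$

Since $|f^\pm-f|\le C\eta(\rho^{-2}\mathbf 1_{\{u>0\}}+\Lambda\rho^{-1})$, it follows that $|\Phi^\pm-Gf|\le C\eta\Lambda$.

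It remains to compute $Gf$. Take a smooth function $F$ that vanishes for $u\le0$ and equals $u^2-3u\ln u+\gamma u$ for $u\ge10$. The constant $\gamma$ has been chosen so that

$$F'-2F''=2Z(u)+\tfrac12+\frac6u\qquad(u\ge10).$$

By (5),

$$-L(hF(u))=F'(u)(\delta^{-2}-q)-\tfrac12hF''(u)|\nabla v|^2=(F'-2F'')(u)\,\delta^{-2}-F'(u)q+O(\rho^{-1}).$$

The function $hF(u)$ is bounded and vanishes near $\partial D$, so it is the potential of the left-hand side. Also $|F'(u)-2\Lambda|\le C(|v|+\ln\Lambda)$. Using (9) and 3, c), we obtain on compact sets

$$Gf=hF(u)+2\Lambda Gq+O(\ln\Lambda)=hF(\Lambda)+2\Lambda(hv+Gq)+O(\ln\Lambda).$$

This is $H+O(\ln\Lambda)$. ∎

**Lemma 3.** *Let $x\in D$, $z\ge u(x)/2$ and $t=r^2(x)/(2z)$. Put $\Delta^\pm=z\,(\Phi^\pm-P_t\Phi^\pm)(x)$. As $\delta(x)\to0$ and $u(x)\to\infty$, uniformly in $z$ and $c$,*

$$\Delta^+\ge m+\eta+\frac{3m}{4z}+o(1),\qquad \Delta^-\le m-\eta+\frac{3m}{4z}+o(1). \tag{10}$$

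*For fixed $\delta_0\in(0,1)$, as $c\downarrow0$, uniformly in $z$ and in $x$ with $\delta(x)\ge\delta_0$,*

$$\Delta^+\ge(1+\eta\delta_0+o(1))\Lambda,\qquad \Delta^-\le(1-\eta\delta_0+o(1))\Lambda. \tag{11}$$

*Proof.* In both cases $z\to\infty$. Let $\sigma=\sigma(z^{-1/4}r)$. By (2), $\mathbf P_x\{\sigma\le t\}\le Ce^{-\sqrt z/C}$. The strong Markov property gives

$$(\Phi^\pm-P_t\Phi^\pm)(x)=\mathbf M_x\int_0^{t\wedge\sigma}f^\pm(x_\theta)\,d\theta+\mathbf M_x[\Phi^\pm(x_\sigma)-\Phi^\pm(x_t);\ \sigma\le t].$$

For large $z$ we have $t\le\rho^2(x)$. Moreover, for $y\in D$,

$$u(y)\le u(x)+C+2\ln\big(1+\operatorname{dist}(x,y)/\rho(x)\big).$$

By Lemma 2, (2) and the Cauchy–Schwarz inequality, the last expectation is therefore $O(u^2e^{-\sqrt z/C})=o(1/z)$.

On the ball of radius $z^{-1/4}r$ about $x$, each of $\delta,\rho,r,u,m$ equals $1+o(1)$ times its value at $x$. For $\delta\ge\delta_0$ we have $m\sim u\sim\Lambda$, and (11) follows.

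Near $\partial D$, put $f_0^\pm=2(m\pm\eta)\delta^{-2}$. On the ball, $f^+\ge f_0^+$ and $f^-\le f_0^-$. We have $L\delta^{-2}=3\delta^{-4}+O(\delta^{-3})$, and the terms of $Lf_0^\pm$ containing derivatives of $m$ are $O(\delta^{-4})$. Hence $Lf_0^\pm=(6+o(1))m\delta^{-4}$ on the ball. Apply Dynkin's formula at time $\theta\wedge\sigma$ and integrate over $\theta\le t$:

$$\mathbf M_x\int_0^{t\wedge\sigma}f_0^\pm(x_\theta)\,d\theta=tf_0^\pm(x)\big(1+O(e^{-\sqrt z/C})\big)+(3+o(1))\frac{mt^2}{\delta^4}.$$

Multiplying by $z$ and using $m/z\le2$, we obtain (10). ∎

**7. Proof of Theorem 1: the upper bound.** With $\eta$ and $R$ fixed, choose $\delta_0$ small and $M$ large, and then let $c$ be small. In particular, $k=ce^u$ on $\{0<\delta\le\delta_0\}$, and this set contains $\{u\le M\}$.

Consider the following strategy. Stop if the observed state is outside $D$ or has $u\le M$. Otherwise wait for the time $t=r^2/(2z)$, where

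$$z=Z(u)\quad\text{if }\delta\le\delta_0,\qquad z=(1+\eta\delta_0/2)\Lambda\quad\text{if }\delta>\delta_0 .$$

Put $W=c(\Phi^++e^M)$. Wherever the strategy stops, $W\ge k$. Wherever it waits,

$$\frac zc\,S_W(x,t)\le\frac zc\,\ell_t(x)+z-\Delta^+ .$$

If $\delta\le\delta_0$, then $z\ell_t/c=1+o(1)$ by (7), while $\Delta^+\ge z+1+\eta+o(1)$ by (10). So $S_W\le0$ for suitable $\delta_0$ and $M$.

If $\delta_0<\delta\le R$, then $z\ell_t/c\to0$ by (8). The same holds for $\delta>R$, since the strong Markov property gives $\ell_t(x)\le\sup_{\{\delta=R\}}\ell_t$. By (11), again $S_W\le0$.

Summing the inequalities $S_W\le0$ over the first $j$ steps and using $W\ge0$, we get $c\,\mathbf M_x(N\wedge j)\le W(x)$. Hence the strategy terminates; we stop it also when killing is discovered. Formula (6) now yields

$$s-s_c\le c(\Phi^++e^M). \tag{12}$$

**8. Proof of Theorem 1: the lower bound.** The parameters are chosen in the same order. By Lemma 2 there is a constant $K\ge1$, independent of $c$, such that

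$$w=c(\Phi^--K)_+$$

vanishes on $\{u\le M\}$.

First we check that $w\le k$. If $\delta\le\delta_0$ and $u>M$, then $w\le Cc(1+u)^2\le ce^u=k$. Next, $\Phi^-\le C\Lambda^2h$ on $\{\delta\le R\}$, where $h$ is bounded below. This inequality extends to all of $D$ by the strong Markov property, since $f^-=0$ for $\delta>R/2$. By (C), $k\ge h/C$ on $\{\delta\ge\delta_0\}$. Hence $w\le k$ there too, for small $c$.

We now show that $S_w(x,t)\ge0$ for all $x$ and $t>0$, recording the margin for later use. If $\ell_t(x)\ge w(x)$, then

$$S_w\ge ce^{-\alpha t}. \tag{13}$$

Assume, then, that $\ell_t(x)<w(x)$. In particular $w(x)>0$ and $u>M$. Since $P_tw\ge c(P_t\Phi^--K)$,

$$S_w/c\ge\ell_t/c+e^{-\alpha t}-(\Phi^--P_t\Phi^-). \tag{14}$$

In the first two cases below we write $t=\delta^2/(2z)$.

*Case $\delta\le\delta_0$.* Formula (7), applied with $z=u/2$, gives a loss exceeding $Cc(1+u)^2\ge w$ when $M$ is large. Since $\ell_t$ increases in $t$, we must have $z>u/2$. Put $y=z-Z(u)$. From (7), (10) and (14),

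$$\frac zc\,S_w\ge y+(1+o(1))\Big(\frac uz\Big)^{3/2}e^{-y}-\frac14-\frac{3m}{4z}+\eta+o(1).$$

For $|y|\le10$, both $u/z$ and $m/z$ tend to $1$. For $|y|>10$, use $m/z\le2$, and also $u/z\ge1$ when $y<0$. For suitable $\delta_0$ and $M$ we obtain

$$\frac zc\,S_w\ge y+e^{-y}-1\ge0\quad(|y|\le10),\qquad \frac zc\,S_w\ge\frac{|y|}2\quad(|y|>10). \tag{15}$$

*Case $\delta_0<\delta\le R$.* If $z\le(1-\eta\delta_0/2)\Lambda$, then (8) and monotonicity give $\ell_t\ge c^{1-\eta\delta_0/4}>w$, which has been excluded. For larger $z$ and small $c$, (11) and (14) give

$$S_w\ge c\,\eta\delta_0/3. \tag{16}$$

*Case $\delta>R$.* Here $D$ is unbounded and $\alpha>0$. From $1\le\Phi^-\le C\Lambda^2h$ and 3, a) we get $\delta\le C\ln\Lambda$. By (1), (2) and the compactness of $\partial D$, we have $\ell_\theta(x)\ge C^{-1}\theta e^{-C\delta^2/\theta}$ for $\theta\le1$.

Take $\theta=C_1\delta^2/\Lambda$ with $C_1$ large. Then $\theta\to0$ uniformly, and $\ell_\theta\ge\sqrt c>w$. Hence $t<\theta$. Since $f^-$ vanishes within distance $\delta/2$ of $x$,

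$$(\Phi^--P_t\Phi^-)(x)\le C\Lambda^2\,\mathbf P_x\{\sigma(\delta/2)\le\theta\}\le C\Lambda^2e^{-\Lambda/C}.$$

By (14), for small $c$,

$$S_w\ge c/2. \tag{17}$$

Thus $S_w\ge0$ and $w\le k$ everywhere. By (6),

$$s-s_c\ge c(\Phi^--K).$$

Together with (12) and Lemma 2, this gives

$$\limsup_{c\downarrow0}\frac{|s-s_c-cH|}{c\Lambda}\le C\eta$$

uniformly on compact subsets of $D$. Since $\eta$ is arbitrary, Theorem 1 is proved. ∎

**9. Proof of Theorem 2.** Since strategies can be mixed, $s-s^{(n)}$ is a convex nonincreasing function of $n\ge0$. Also

$$s-s_c=\inf_{n\ge0}\,(s-s^{(n)}+cn).$$

Convex duality therefore gives, for $n>0$,

$$s-s^{(n)}=\sup_{c>0}\,(s-s_c-cn).$$

Regard $H$ as a function of $\Lambda$, and let $\Lambda_n$ be the large root of $H=n$. Put $\Lambda=\Lambda_n+y$. By Theorem 1 and $H'\sim2h\Lambda$, for bounded $y$ the expression under the supremum is

$$2h\Lambda_ne^{-\Lambda_n}\big(ye^{-y}+o(1)\big).$$

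For $y\ge1$ it is at most $C\Lambda_ne^{-\Lambda_n}y^2e^{-y}$. For $y\le-1$ it is negative when $n$ is large. This follows from Theorem 1 for small $c$, and from $s-s_c\le k$ for the remaining $c$. Consequently

$$s-s^{(n)}\sim2h\Lambda_ne^{-\Lambda_n-1}.$$

With $\xi=\sqrt{n/h}$, the equation $H=n$ gives

$$\Lambda_n=\xi+\tfrac32\ln\xi-\tfrac\gamma2-\tfrac Uh+o(1).$$

It remains to note that $2e^{\gamma/2-1}=e^{11/4}/(2\sqrt\pi)$. ∎

**Proof of Theorem 3.** For every price $c'$ we have $V_c-(c'-c)\mathbf M_xN\le s_{c'}$. Taking $c'=2c$ and $c'=c/2$ and using Theorem 1, we find $\mathbf M_xN\sim h\Lambda^2$.

Let $w$ be as in § 8. For $|y|\ge\varepsilon$ we have $y+e^{-y}-1\ge\varepsilon^2/3$. So (13) and (15)–(17) show that, for small $c$, every wait $t$ leading to an inspection that is not $\varepsilon$-regular satisfies

$$S_w\ge\frac{c\,\varepsilon^2}{6\Lambda}\,e^{-\alpha t}.$$

The factor $e^{-\alpha t}$ is the conditional probability that this inspection is counted in $N$. By (6), the expected sum of the $S_w$ is at most

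$$s(x)-V_c-w(x)\le c\Lambda(C\eta+o(1)).$$

The mean number of such inspections is therefore at most $6\varepsilon^{-2}(C\eta+o(1))\Lambda^2$. Since $\eta$ is arbitrary, it is $o(\Lambda^2)$. ∎

**10.** We apply the theorems to two problems whose solutions under continuous observation are classical (²).

The first is the sequential test of the sign of a drift. A Wiener process starting from $0$ has drift $\lambda$ or $-\lambda$, with equal prior probabilities. A correct decision pays $1$, and time costs $\beta>0$. The current position is a sufficient statistic, and it is a diffusion with drift $\lambda\tanh\lambda x$. Here $\alpha=0$, $g(x)=(1+e^{-2\lambda|x|})^{-1}$ and $D=(-l,l)$ for some $l>0$. Conditions (A)–(C) hold, with $\kappa=\beta$ and $h=1$.

Solving $AU=-(l-|x|)^{-2}$ with $U-\ln(\beta\delta^2)\to0$ at $\pm l$, we get

$$U(0)=\ln(\beta l^2)-2+2\int_0^l\Big(\frac{\cosh\lambda(l-y)\,\sinh\lambda y}{\lambda y\,\cosh\lambda l}-1\Big)\frac{dy}y .$$

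Hence the least Bayes risk of a test that reads the process $n$ times on average exceeds that of the continuous test by

$$(1+o(1))\,\frac{e^{11/4+U(0)}}{2\sqrt\pi}\,n^{-1/4}e^{-\sqrt n}.$$

The second is the perpetual put in the Black–Scholes model, with interest rate $\alpha>0$, volatility $\lambda$ and strike $X$. The state is the logarithm of the price $S$. The continuation region is $S>S_*=2\alpha X/(2\alpha+\lambda^2)$, and

$$\kappa=\alpha X,\qquad h=(S_*/S)^{2\alpha/\lambda^2}.$$

Condition (C) holds because $k=(X-S_*)h$ for $S>X$. For $S>S_*$, a holder who pays $c$ for each quotation therefore loses

$$(1+o(1))\,(S_*/S)^{2\alpha/\lambda^2}\,c\ln^2(1/c).$$

**11.** Control with paid inspections was studied by Anderson and Friedman (⁵). Dyrssen and Ekström (⁶) treated sequential testing with a fixed price per observation and characterized its value as a fixed point. Bayraktar and Kravitz (⁷) proved, for a detection problem, that the value with $n$ adaptive observations converges to the value under continuous observation.

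The sharpest published rates known to us in this direction are those of Dupuis and Wang (⁸), for equally spaced observations of a one-dimensional diffusion. There the loss is of the order of the spacing, which leads to a total loss of order $\sqrt c$ when observations are charged. Under the assumptions of § 2, Theorem 1 gives the optimum over all schedules, in every dimension, to within $o(c\ln(1/c))$.

The idea of scaling a step by the distance to the boundary is that of Muller's walk on spheres (⁹), and (6) is the usual verification identity of dynamic programming. Singular free boundaries, finite horizons and processes with jumps are not covered here.

## CITED LITERATURE

¹ E. B. Dynkin, *Optimal choice of the stopping time of a Markov process*, Dokl. Akad. Nauk SSSR, **150**, 238 (1963).

² G. Peskir, A. Shiryaev, *Optimal Stopping and Free-Boundary Problems*, Basel, 2006.

³ D. G. Aronson, Ann. Scuola Norm. Sup. Pisa, **22**, 607 (1968).

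⁴ S. R. S. Varadhan, Comm. Pure Appl. Math., **20**, 431 and 659 (1967).

⁵ R. F. Anderson, A. Friedman, Math. Oper. Res., **2**, 155 (1977).

⁶ H. Dyrssen, E. Ekström, *Sequential testing of a Wiener process with costly observations*, Sequential Anal., **37**, 47 (2018).

⁷ E. Bayraktar, R. Kravitz, *Quickest detection with discretely controlled observations*, arXiv:1212.4717.

⁸ P. Dupuis, H. Wang, *On the convergence from discrete to continuous time in an optimal stopping problem*, Ann. Appl. Probab., **15**, 1339 (2005).

⁹ M. E. Muller, Ann. Math. Statist., **27**, 569 (1956).
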